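\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{On the tail threshold at which additivity characterizes the covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
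The covariance matrix is affine equivariant and additive over independent sums. We show that whether it is the only scatter functional with these properties is decided by an integral test on the tails of the admitted distributions. Consider the non-degenerate $p$-variate distributions with $\E\,\Phi(c|\bx|)<\infty$ for all $c>0$, where $\Phi$ grows at least quadratically and satisfies mild monotonicity conditions. Every additive scatter functional of these distributions is a constant multiple of the covariance matrix if and only if $\int^\infty t/\log\Phi(t)\,dt=\infty$. No continuity or measurability of the functional is assumed. The threshold lies at tails lighter than the normal ones: for $\log\Phi(t)\sim t^2\log^\beta t$ the characterization holds exactly when $\beta\le1$. When the integral converges, the complex zeros of the moment generating function give an explicit second additive scatter functional, which also has the independence property. For $p\ge2$ the same test applies to additive shape functionals.
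\end{abstract}

\begin{keyword}
Additivity\sep affine equivariance\sep moment generating function\sep scatter functional\sep shape functional
\MSC[2020] 62H05 \sep 60E10
\end{keyword}

\end{frontmatter}

\section{Additivity and the covariance matrix}\label{sec:intro}

Fix $p\ge1$ and let $\DD$ be a class of square integrable distributions on $\R^p$ that is closed under invertible affine maps and convolution. We take the members of $\DD$ to be non-degenerate, that is, not concentrated on a hyperplane, and we write $\bx\in\DD$ when the distribution of the random vector $\bx$ is in $\DD$. A functional always means a function of the distribution, so all our functionals are self-contained in the terminology of \cite{virta}. The functional $\bS=\Cov$ has three familiar properties:

\begin{itemize}
\item[\#1] \textit{Affine equivariance:} $\bS(\bA\bx+\bb)=\bA\bS(\bx)\bA^\top$ for invertible $\bA\in\R^{p\times p}$ and $\bb\in\R^p$.
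\item[\#2] \textit{Additivity:} $\bS(\bx+\by)=\bS(\bx)+\bS(\by)$ whenever $\bx$ and $\by$ are independent.
\item[\#3] \textit{The independence property:} $\{\bS(\bx)\}_{jk}=0$ whenever the components $x_j$ and $x_k$ are independent.
\end{itemize}

The usual substitutes for the covariance matrix are required to keep only the first property, possibly up to a scalar.

\begin{definition}
Let $\bS$ map $\DD$ to the positive-definite $p\times p$ matrices. It is a scatter functional if it satisfies \#1. It is a shape functional if the two sides of \#1 always agree up to a positive factor, which may depend on $\bA$, $\bb$ and $\bx$.
\end{definition}

Methods that split dispersion into signal and noise, such as factor analysis, also need \#2. Nordhausen and Tyler \cite{nt} therefore raised the question of whether any scatter functional besides $\Cov$ is additive, and they conjectured that none has \#3. Virta \cite{virta} showed, on an unspecified ``rich enough'' domain, that an additive scatter functional must be a multiple of $\Cov$ if it is weakly continuous at the normal distributions. He also asked what happens for shape functionals. The continuity assumption is severe. On a domain containing all bounded non-degenerate distributions $\Cov$ itself violates it, since a mass $1/n$ at distance $\sqrt n$ changes the covariance matrix but not a weak limit. It thus remains to find out what \#1 and \#2 imply by themselves, and how rich the domain has to be.

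Related characterizations rest on other assumptions. Dudley \cite{dudley} treats equivariance under singular matrices, and Mattner \cite{mattner} identifies the continuous additive functionals with linear combinations of cumulants. Univariate additive functionals that are monotone in the stochastic order are classified on several domains in \cite{fmt,mpst}, and there too the answer depends on the tails. Closest to us, Whitmeyer \cite{whitmeyer} proves that the non-negative multiples of the variance are the only additive functionals that are monotone in the convex order on centered variables with a finite $r$th moment, $r\ge2$. He needs no equivariance, whereas we assume no monotonicity.

In this paper we assume nothing about a scatter functional beyond additivity. Within a scale of tail classes that starts from finite second moments and extends past the normal tails, we determine exactly on which classes it has to be a multiple of $\Cov$. The answer is an integral test, reminiscent of the Denjoy--Carleman test for quasi-analyticity. It is passed by some classes too small to contain a normal distribution. On the classes that fail it, even \#1, \#2 and \#3 together do not characterize $\Cov$.

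\section{Tail classes}\label{sec:classes}

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin of $\R^p$, and $\preceq$ for the Loewner order. The letter $C$ denotes positive constants that may change from line to line.

\begin{definition}\label{def:gauge}
A continuous function $\Phi:[0,\infty)\to[0,\infty)$ is a gauge if
\begin{itemize}
\item[i)] $\Phi(t)/t^2$ is positive and non-decreasing on $(0,\infty)$,
\item[ii)] with $\omega=\log\Phi$, each of $\omega(t)/t^2$ and $\omega(t)/(t\log t)^2$ is monotone, in either direction, for all large $t$.
\end{itemize}
The tail class $\DD_\Phi$ consists of the non-degenerate distributions on $\R^p$ with $\E\,\Phi(c|\bx|)<\infty$ for every $c>0$.
\end{definition}

Condition i) ensures that the covariance matrix exists and gives $\Phi(at)\le a^2\Phi(t)$ for $0\le a\le1$. Since $\Phi(s+t)\le\Phi(2s)+\Phi(2t)$, the class $\DD_\Phi$ has the closure properties of Section \ref{sec:intro}. Condition ii) rules out oscillation. It holds for every function built from powers, exponentials and logarithms \cite{hardy}. For example, $\Phi(t)=t^r$ with $r\ge2$ gives the distributions with a finite $r$th moment, and
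\begin{equation}\label{eq:examples}
\Phi(t)=t^2\exp\{t^\alpha\log^\beta(e+t)\},\qquad \alpha>0,\ \beta\ge0,
\end{equation}
gives classes defined by exponential moments. The test is
\begin{equation}\label{eq:test}
\int^\infty\frac{t}{\log\Phi(t)}\,dt=\infty .
\end{equation}
It holds for all $\Phi(t)=t^r$. For \eqref{eq:examples} it holds exactly when $\alpha<2$, or $\alpha=2$ and $\beta\le1$.

The limit of $\omega(t)/t^2$ exists in $[0,\infty]$, so every gauge is of one of three types.

\begin{itemize}
\item[A.] The limit is zero. Then $\omega(t)/t^2$ is eventually non-increasing, \eqref{eq:test} holds, and $\DD_\Phi$ contains the normal distributions.
\item[B.] The limit is positive or infinite, and \eqref{eq:test} holds. Then $\DD_\Phi$ contains no normal distribution.
\item[C.] The test \eqref{eq:test} fails. Then the limit is infinite, and $\omega(t)/t$ eventually increases to infinity.
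\end{itemize}

For a gauge of type B there are a non-decreasing $\ell:[0,\infty)\to[1,\infty)$ and constants $C_0\ge1$, $t_0\ge e$ such that $\sum_{j\ge0}1/\ell(2^j)=\infty$ and, for $t\ge t_0$,
\begin{equation}\label{eq:ell}
C_0^{-1}\le\frac{\omega(t)}{t^2\ell(t)}\le C_0,\qquad \ell(t^2)\le4\ell(t),\qquad \ell(t)\le C_0\log^2t .
\end{equation}
Indeed, if the limit is finite we take $\ell=1$. Otherwise we take $\ell(t)=\omega(t)/t^2$ for large $t$ and extend it to the left by a constant. By \eqref{eq:test} the ratio $\ell(t)/\log^2t$ cannot be eventually non-decreasing. It is therefore eventually non-increasing, which gives the last two inequalities. In both cases the divergence of the series is equivalent to \eqref{eq:test}.

\section{The main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $p\ge1$ and let $\Phi$ be a gauge. The following are equivalent.
\begin{itemize}
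\item[i)] The integral test \eqref{eq:test} holds.
\item[ii)] Every additive scatter functional on $\DD_\Phi$ is a constant multiple of $\Cov$.
\item[iii)] Every additive scatter functional on $\DD_\Phi$ with the independence property is a constant multiple of $\Cov$.
\end{itemize}
If $p\ge2$, they are also equivalent to the following.
\begin{itemize}
\item[iv)] Every additive shape functional on $\DD_\Phi$ is a constant multiple of $\Cov$.
\end{itemize}
\end{theorem}

The theorem follows from four propositions. Proposition \ref{prop:C} shows that iii) implies i), Propositions \ref{prop:A} and \ref{prop:B} show that i) implies ii), and ii) trivially implies iii). Proposition \ref{prop:shape} shows that ii) and iv) are equivalent. The lemmas used along the way are proved in \ref{sec:appendix}.

We start with the counterexample. For a gauge of type C and $\bx\in\DD_\Phi$, the moment generating function $M_{\bx}(z)=\E\exp(z^\top\bx)$ is entire on $\mathbb{C}^p$. For $v\in\mathbb{C}^p\setminus\{0\}$, let $m_{\bx}(v)$ be the largest integer $m$ such that $M_{\bx}(z)/(1-v^\top z)^m$ is entire. This is the order of vanishing of $M_{\bx}$ along the complex hyperplane $v^\top z=1$. Define
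\begin{equation}\label{eq:H}
\bH(\bx)=\sum_{v\ne0}m_{\bx}(v)\operatorname{Re}(v\bar v^\top).
\end{equation}
When $p=1$, this is the sum of $|\zeta|^{-2}$ over the complex zeros $\zeta$ of $M_{\bx}$.

\begin{proposition}\label{prop:C}
Let $\Phi$ be of type C. Then \eqref{eq:H} converges on $\DD_\Phi$, and $\Cov+\bH$ is an additive scatter functional with the independence property. It is not a constant multiple of $\Cov$. If $p\ge2$, there is a bounded $\bx$ with a density at which it is not even proportional to $\Cov(\bx)$.
\end{proposition}

\begin{proof}
Let $\omega(t)/t$ be positive and increasing for $t\ge t_0$, and let $b(s)$ be $t_0$ plus the length of the interval $\{t\ge t_0:\omega(t)/t\le s\}$. Then $e^{st}\le e^{sb(s)}+\Phi(t)$ for all $s,t\ge0$, and by Fubini's theorem
\[
\int_1^\infty\frac{b(s)}{s^2}\,ds\le t_0+\int_{t_0}^\infty\frac{t}{\omega(t)}\,dt<\infty .
\]
Fix a component $x_j$ and let $N(r)$ count, with multiplicity, the zeros of $M_{x_j}$ in the disc $|\zeta|\le r$. As $M_{x_j}(0)=1$, the function $N$ vanishes near zero, and Jensen's formula gives
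\[
N(r)\le\log\E e^{er|x_j|}\le er\,b(er)+C .
\]
Hence the sum $\sum|\zeta|^{-2}=2\int_0^\infty N(r)r^{-3}\,dr$ over these zeros is finite.

Orders of vanishing add under multiplication of entire functions, and distinct vectors $v$ define distinct hyperplanes. Therefore every finite product of factors $(1-v^\top z)^{m_{\bx}(v)}$ with distinct $v$ divides $M_{\bx}$. On the $j$th coordinate axis this says that the product of the $(1-v_j\zeta)^{m_{\bx}(v)}$ divides $M_{x_j}(\zeta)$. So
\[
\sum_v m_{\bx}(v)|v_j|^2\le\sum|\zeta|^{-2}<\infty
\]
for each $j$, and \eqref{eq:H} converges absolutely. Its terms are positive semidefinite, so $\Cov+\bH$ is positive definite.

From $M_{\bA\bx+\bb}(z)=e^{z^\top\bb}M_{\bx}(\bA^\top z)$ we get $m_{\bA\bx+\bb}(\bA v)=m_{\bx}(v)$, which proves \#1. For independent $\bx$ and $\by$ we have $m_{\bx+\by}=m_{\bx}+m_{\by}$, which proves \#2. Suppose next that $x_j$ and $x_k$ are independent and $m_{\bx}(v)>0$. If $v_jv_k\ne0$, then
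\[
M_{x_j}(\zeta)\,M_{x_k}\{(1-v_j\zeta)/v_k\}=0\quad\text{for all }\zeta\in\mathbb{C}.
\]
This is impossible, because neither entire factor vanishes identically. Thus every term of \eqref{eq:H} has a zero in position $(j,k)$, which proves \#3.

Finally, let $\bx$ have independent Bernoulli components with parameters $q_j\in(0,1)$. By the last paragraph only vectors $v$ with one non-zero coordinate contribute, so $\bH(\bx)$ is diagonal. The zeros of $M_{x_j}$ are $\theta_j+(2k+1)\pi i$, $k\in\mathbb{Z}$, where $\theta_j=\log\{(1-q_j)/q_j\}$, and they are simple. Hence
\[
\{\bH(\bx)\}_{jj}=\sum_{k\in\mathbb{Z}}\frac1{\theta_j^2+(2k+1)^2\pi^2}=\frac{\tanh(\theta_j/2)}{2\theta_j}.
\]
For $q_j=1/2$ the sum is $1/4$, the variance. For $q_j=1/4$ it is $1/(4\log3)$, which exceeds the variance $3/16$. So $\Cov+\bH$ is not a constant multiple of $\Cov$. If $p\ge2$, take $q_1=1/2$ and $q_2=1/4$ and add an independent vector that is uniform on $[-1,1]^p$. The zeros of $\sinh\zeta/\zeta$ show that the added vector has $\bH=\Cov=\bI_p/3$, so the two matrices are not proportional at the sum.
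\end{proof}

Both proofs of uniqueness use the identity
\[
\mu*(\sigma*\nu)=\nu*(\sigma*\mu),
\]
where $\mu,\nu$ are distributions and $\sigma$ is a signed kernel. If $\sigma*\mu$ and $\sigma*\nu$ are distributions in $\DD_\Phi$, additivity gives $\bS(\nu)\preceq\bS(\mu)+\bS(\sigma*\nu)$. We choose $\sigma$ to nearly undo the convolution with $\nu$, so that the last term is small. Cancelling a common convolution factor is an established device \cite{rs,pst,fmt}. The difficulty here is to keep the tails of the auxiliary distributions within $\DD_\Phi$.

\begin{proposition}\label{prop:A}
Let $\Phi$ be of type A. Then every additive scatter functional $\bS$ on $\DD_\Phi$ is a constant multiple of $\Cov$.
\end{proposition}

\begin{proof}
Let $\gamma$ denote both the distribution $\mathcal{N}(\mathbf{0},\bI_p)$ and its density. By orthogonal invariance, $\bS(\gamma)$ is a multiple of $\bI_p$. By \#1 it suffices to prove $\bS(\bx)=\bS(\gamma)$ when $\E\bx=\mathbf{0}$ and $\Cov(\bx)=\bI_p$. Let $\mu_n$ be the distribution of $n^{-1/2}$ times the sum of $n$ independent copies of $\bx$. As observed in \cite{virta}, \#1 and \#2 give $\bS(\mu_n)=\bS(\bx)$.

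Fix $\lambda\ge1$. The real linear combinations $q$ of the functions $u\mapsto e^{a^\top u}$, $a\in\R^p$, are dense in $L^2$ of the measure $\{1+\Phi(2\lambda|u|)\}\gamma(u)\,du$. This follows from the uniqueness theorem for Laplace transforms, as the measure has all exponential moments. Approximating a multiple of the indicator of a small ball about the origin and normalizing, we find such a $q$ with
\[
\int q^2\gamma\,du=1,\qquad\int\Phi(2\lambda|u|)\,q^2\gamma\,du\le1 .
\]
Since $q^2$ is again a combination of exponentials, $q^2\gamma$ is a finite linear combination of translates of $\gamma$. In other words, it is the convolution of $\gamma$ with a finitely supported signed measure of total mass one. Let $\sigma_0$ be the convolution of this signed measure with a continuous probability density supported in $B_{1/(2\lambda)}$. Then $\sigma_0$ is continuous and compactly supported, and
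\[
\int\sigma_0\,du=1,\qquad\sigma_0*\gamma\ge0,\qquad\int\Phi(\lambda|u|)\,(\sigma_0*\gamma)\,du\le1+\Phi(1).
\]

Choose $R\ge\sqrt{2p}$ so that $B_R$ contains the support of $\sigma_0$. By Chebyshev's inequality, $\mu_n(B_R)$ and $\gamma(B_R)$ are at least $1/2$. For a fixed $T\ge R$, the central limit theorem and equicontinuity give
\[
\varepsilon_n=\sup_{B_{2T}}|\sigma_0*\mu_n-\sigma_0*\gamma|\to0 .
\]
Apply Lemma \ref{lem:repair} with $\varepsilon=\varepsilon_n$, and with $(\mu,\nu)$ equal to either $(\mu_n,\gamma)$ or $(\gamma,\mu_n)$. It yields $\bw\in\DD_\Phi$ with $\bS(\nu)\preceq\bS(\mu)+\bS(\bw)$. Integrate $\Phi(\lambda|u|)$ against the bound \eqref{eq:density}, using $\Phi(a+b+c)\le\Phi(3a)+\Phi(3b)+\Phi(3c)$ and the bound $\sup_n\int\Phi(3\lambda|v|)\,d\mu_n<\infty$ from Lemma \ref{lem:ui}. This gives
\[
\E\,\Phi(\lambda|\bw|)\le2+2\Phi(1)+C_T\varepsilon_n+C\int_{|v|>T}\{1+\Phi(3\lambda|v|)\}\,d(\mu_n+\gamma),
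\]
where $C_T$ does not depend on $n$, and $C$ depends on neither $n$ nor $T$. By Lemma \ref{lem:ui} we can choose first $T$ and then $n$ so that the right-hand side is at most $3+2\Phi(1)$.

Lemma \ref{lem:bounded} now gives $\tr\bS(\bw)=\lambda^{-2}\tr\bS(\lambda\bw)\le C_*\lambda^{-2}$, with $C_*$ independent of $\lambda$. Hence $\pm\{\bS(\bx)-\bS(\gamma)\}\preceq C_*\lambda^{-2}\bI_p$, and we let $\lambda\to\infty$.
\end{proof}

For type B there is no normal distribution to compare with. We instead compare sums of $n$ copies of two vectors, at the cost of an error vector $\bw_n$, and then add such comparisons on many dyadic scales. The $j$th scale can carry a weight of order $1/\ell(2^j)$. Because these weights have an infinite sum, a total weight of one can be spread so thinly that the combined error is negligible.

\begin{proposition}\label{prop:B}
Let $\Phi$ be of type B. Then every additive scatter functional $\bS$ on $\DD_\Phi$ is a constant multiple of $\Cov$.
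\end{proposition}

\begin{proof}
We will show that, for centered $\bx,\by\in\DD_\Phi$,
\begin{equation}\label{eq:monotone}
\Cov(\bx)-\Cov(\by)\text{ positive definite}\quad\Longrightarrow\quad\bS(\by)\preceq\bS(\bx).
\end{equation}
This is enough. If $\Cov(\bx)=\Cov(\by)$, we compare each vector with $1+\varepsilon$ times the other and let $\varepsilon\to0$, which gives $\bS(\bx)=\bS(\by)$. So $\bS$ takes a single value on the vectors with covariance matrix $\bI_p$. That value is invariant under orthogonal conjugation, hence a multiple of $\bI_p$, and \#1 finishes the argument.

\textit{Step 1: the error vectors.} Fix $\bx,\by$ as in \eqref{eq:monotone} and put
\begin{equation}\label{eq:k}
K(s)=s+\log\E e^{2s|\bx|}+\log\E e^{2s|\by|},\qquad
k(s)=\begin{cases}s^4,&0\le s\le1,\\K(s),&s>1.\end{cases}
\end{equation}
Lemma \ref{lem:comparison} provides, for all large $n$, vectors $\bw_n\in\DD_\Phi$ such that
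\begin{align}
n\{\bS(\by)-\bS(\bx)\}&\preceq\bS(\bw_n),\label{eq:w1}\\
\log\E e^{s|\bw_n|}&\le C\{n^{1/4}s+nk(s)\},\qquad s\ge0,\label{eq:w2}
\end{align}
where $C$ does not depend on $n$ or $s$.

We claim that $K(s)=o\{s^2/\ell(s)\}$ as $s\to\infty$. Let $Y$ be $2|\bx|$ or $2|\by|$. By \eqref{eq:ell}, $\E\exp\{cY^2\ell(Y)\}<\infty$ for every $c>0$. If $Y<\sqrt s$, then $sY\le s^{3/2}$. If $Y\ge\sqrt s$ and $s$ is large, then $\ell(Y)\ge\ell(s)/4$, and so
\[
sY\le cY^2\ell(Y)+\frac{s^2}{4c\,\ell(Y)}\le cY^2\ell(Y)+\frac{s^2}{c\,\ell(s)} .
\]
Thus $\log\E e^{sY}\le s^{3/2}+s^2/\{c\,\ell(s)\}+O(1)$. The claim follows, as $c$ is arbitrary and $\ell(s)\le C_0\log^2s$.

Write $h_j=1/\ell(2^j)$ for $j\ge0$ and $\kappa_i=4^{-i}k(2^i)$ for $i\in\mathbb{Z}$. The $h_j$ are non-increasing, at most one, and not summable. For large $j$ they satisfy $h_j\le4h_{2j}$ and $h_j\ge1/(C_0j^2)$. Moreover, $\kappa_i=4^i$ for $i\le0$, and $\kappa_i=o(h_i)$ as $i\to\infty$.

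\textit{Step 2: summing over scales.} For a large integer $J$, choose $N$ so that
\[
J\le\sum_{j=J}^Nh_j\le J+1 .
\]
This is possible because the $h_j$ are not summable, which is the integral test. For $J\le j\le N$ let $n_j=\lceil4^jh_j/J\rceil$. The smallest $n_j$ tends to infinity with $J$, and $n_j\le2\cdot4^jh_j/J$. Take independent summands and set
\[
\bz_J=\sum_{j=J}^N2^{-j}\bw_{n_j}.
\]
By \#1, \#2 and \eqref{eq:w1}, we have $(\sum_j4^{-j}n_j)\{\bS(\by)-\bS(\bx)\}\preceq\bS(\bz_J)$. The scalar factor is at least one and $\bS(\bz_J)$ is positive definite, so
\begin{equation}\label{eq:z}
\bS(\by)-\bS(\bx)\preceq\bS(\bz_J).
\end{equation}
For integers $m\ge0$, \eqref{eq:w2} gives
\[
\log\E\exp(2^m|\bz_J|)\le C\,2^{m-J/2}+\frac{C\,4^m}{J}\sum_{j=J}^Nh_j\kappa_{m-j}.
\]

We show that the last sum is $o(J)h_m$ as $J\to\infty$, uniformly in $m$. In the terms with $j\le m/2$ we have $m-j\ge J$ and $2(m-j)\ge m$. Hence $\kappa_{m-j}\le o(1)h_{m-j}\le o(1)h_m$, and these terms add up to at most $o(1)(J+1)h_m$. In the terms with $j>m/2$ we have $h_j\le4h_{2j}\le4h_m$ and $m-j<N$. These terms add up to at most $4h_m\sum_{i\le N}\kappa_i$, which is $o(J)h_m$ because $\sum_{i=1}^Nh_i\le2J$.

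Since also $2^m\le C4^mh_m$, there are numbers $\eta_J\to0$ such that
\begin{equation}\label{eq:zmgf}
\log\E e^{s|\bz_J|}\le\eta_J\,s^2/\ell(s),\qquad s=1,2,4,\ldots .
\end{equation}

\textit{Step 3: the error is negligible.} Fix $\lambda\ge1$ and take $J$ so large that $36C_0\lambda^2\eta_J\le1$. For $t\ge t_0$, choose a power of two $s$ between $3C_0\lambda t\ell(t)$ and $6C_0\lambda t\ell(t)$. Then $\ell(s)\ge\ell(t)$, and Markov's inequality with \eqref{eq:zmgf} and \eqref{eq:ell} gives
\[
\Prob(\lambda|\bz_J|>t)\le\exp\{(-3C_0+36C_0^2\lambda^2\eta_J)\,t^2\ell(t)\}\le\Phi(t)^{-2}.
\]
Therefore $\E\,\Phi(\lambda|\bz_J|)\le\Phi(t_0)+1/\Phi(t_0)$. By Lemma \ref{lem:bounded}, $\tr\bS(\bz_J)\le C_*\lambda^{-2}$, with $C_*$ independent of $\lambda$ and $J$. Thus $\bS(\bz_J)\to\mathbf{0}$, and \eqref{eq:z} proves \eqref{eq:monotone}.
\end{proof}

It remains to treat shape functionals. The obstacle noted in \cite{virta} is that the scalar factor may vary from one sum to the next. Additivity itself prevents this.

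\begin{proposition}\label{prop:shape}
Let $p\ge2$ and let $\Phi$ be any gauge. Then every additive shape functional on $\DD_\Phi$ is a scatter functional.
\end{proposition}

\begin{proof}
Write $\bS(\bA\bx+\bb)=c(\bA,\bb,\bx)\,\bA\bS(\bx)\bA^\top$. For independent $\bx$ and $\by$, additivity gives
\[
c(\bA,\bb+\bb',\bx+\by)\{\bS(\bx)+\bS(\by)\}=c(\bA,\bb,\bx)\bS(\bx)+c(\bA,\bb',\by)\bS(\by).
\]
So $c(\bA,\bb,\bx)=c(\bA,\bb',\by)$ whenever $\bS(\bx)$ and $\bS(\by)$ are not proportional. The values of $\bS$ meet every ray of positive-definite matrices, and for $p\ge2$ there are infinitely many rays. Any two vectors can thus be compared with a third, and $c$ depends only on $\bA$. It is then a homomorphism from the general linear group to $(0,\infty)$. Such a homomorphism is trivial on commutators and on reflections, so $c(\bA)=\chi(|\det\bA|)$ with $\chi(1)=1$.

Let $\bx$ and $\bx'$ be independent and uniform on $\{-1,1\}^p$. Invariance under signed permutations gives $\bS(\bx)=d\,\bI_p$ with $d>0$. For $a>0$, let $\bA_{a,b}$ have the columns $ae_1,\ e_2+be_1,\ e_3,\ldots,e_p$, where the $e_j$ are the standard basis vectors. The vectors
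\[
\bA_{a,1}\bx+\bA_{1,0}\bx'\qquad\text{and}\qquad\bA_{a,0}\bx+\bA_{1,1}\bx'
\]
have the same distribution, as both attach independent signs to the same $2p$ columns. The $(1,2)$ entries of $\bS$ at these vectors are $d\chi(a)$ and $d$. Hence $\chi=1$.
\end{proof}

\section{Discussion}

Theorem \ref{thm:main} applies by restriction to larger domains. If an additive scatter functional is defined on all non-degenerate sub-Gaussian distributions, for instance, then its domain contains $\DD_\Phi$ for $\Phi(t)=t^2e^{t^2}$. On every non-degenerate data set it therefore returns a fixed multiple of the covariance matrix of the empirical distribution. Additivity on bounded distributions alone does not force this, by Proposition \ref{prop:C}. The role of $\bH$ is to show that the threshold is real, and we claim no robustness or continuity for it.

The presence of the normal distribution in the domain is neither necessary nor sufficient for the characterization. It is not necessary by Proposition \ref{prop:B}. It is not sufficient because normal moment generating functions have no zeros. Thus $\Cov+\bH$ keeps \#1, \#2 and \#3 on the class of non-degenerate independent sums of a bounded and a normal vector. It also equals $\boldsymbol{\Sigma}$ at $\mathcal{N}(\mathbf{0},\boldsymbol{\Sigma})$, as the standardization in \cite{virta} requires.

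The words ``for every $c$'' in Definition \ref{def:gauge} cannot be replaced by ``for some $c$''. To see this, let $p=1$ and let $x$ be sub-Gaussian. The function
\[
u\mapsto e^{-2u}\log\{M_x(e^u)M_x(-e^u)\}
\]
is bounded and non-negative. A translation invariant generalized limit as $u\to\infty$ turns it into a functional with \#1 and \#2 that vanishes at bounded variables and equals the variance at normal ones. Adding the variance gives an additive scatter functional that is not a constant multiple of it.

Two questions are left untouched. We have not described all additive scatter functionals for gauges of type C. Also, Proposition \ref{prop:C} refutes the conjecture of \cite{nt} on \#3 only for these light-tailed classes, and we have not studied \#3 without additivity on the others.

\appendix

\section{Auxiliary results}\label{sec:appendix}

Throughout the appendix, $\Phi$ is a gauge and $\bS$ is an additive scatter functional on $\DD_\Phi$. The first lemma replaces a continuity assumption. Its proof sums independent small vectors, an argument also used in \cite{whitmeyer}; see \cite{fmt} for a related one.

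\begin{lemma}\label{lem:bounded}
For every $M<\infty$, the trace of $\bS$ is bounded on $\{\bw\in\DD_\Phi:\E\,\Phi(|\bw|)\le M\}$.
\end{lemma}

\begin{proof}
Otherwise there are independent $\bw_1,\bw_2,\ldots$ in this set with $\tr\bS(\bw_j)\ge j16^j$. The variable $W=\sum_j4^{-j}|\bw_j|$ is at most $\sup_j2^{-j}|\bw_j|$. So, for every $c>0$,
\[
\E\,\Phi(cW)\le\sum_j\E\,\Phi(c2^{-j}|\bw_j|)<\infty,
\]
because every term is finite and the terms with $2^j\ge c$ are at most $c^24^{-j}M$. Hence $\bw=\sum_j4^{-j}\bw_j$ belongs to $\DD_\Phi$, and so does the same sum with any one term removed. Additivity and positivity give $\tr\bS(\bw)\ge16^{-j}\tr\bS(\bw_j)\ge j$ for every $j$, a contradiction.
\end{proof}

The next lemma corrects a kernel whose convolutions with two distributions are almost non-negative.

\begin{lemma}\label{lem:repair}
Let $\mu,\nu\in\DD_\Phi$, $T\ge R>0$ and $\varepsilon\ge0$. Let $\sigma_0$ be a real Borel function supported in $B_R$, with $|\sigma_0|\le A$ and $\int\sigma_0\,du\ge1/2$. Suppose that, for both $\xi=\mu$ and $\xi=\nu$,
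\[
\xi(B_R)\ge1/2\qquad\text{and}\qquad\sigma_0*\xi\ge-\varepsilon\ \text{ on }B_{2T}.
\]
Let $\tau$ be the restriction of $\mu+\nu$ to $\{|v|>T\}$, and put
\[
\rho=2\varepsilon\one_{B_{3T}}+2A\,\one_{B_{2R}}*\tau .
\]
Then there is $\bw\in\DD_\Phi$ with $\bS(\nu)\preceq\bS(\mu)+\bS(\bw)$ whose density is at most
\begin{equation}\label{eq:density}
2\,|\sigma_0*\nu|\,\one_{B_{2T}}+4\,\rho*\nu .
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\{\mu,\nu\}$, the condition $\xi(B_R)\ge1/2$ gives
\[
\rho*\xi\ge\varepsilon\one_{B_{2T}}+A\,\one_{B_R}*\tau .
\]
If $|u|>2T$, the ball of radius $R$ about $u$ lies in $\{|v|>T\}$. Hence, outside $B_{2T}$,
\[
|\sigma_0*\xi|\le A\,\one_{B_R}*\tau\le\rho*\xi .
\]
So $\sigma=\sigma_0+\rho$ satisfies $\sigma*\xi\ge0$ everywhere, and $m=\int\sigma\,du\ge1/2$.

Let $\bw$ and $\bw'$ have the densities $\sigma*\nu/m$ and $\sigma*\mu/m$. Both belong to $\DD_\Phi$, because $\int\Phi(c|u|)|\sigma|\,du<\infty$ for all $c$. The last display shows that the density of $\bw$ is bounded by \eqref{eq:density}. Finally, $\mu*(\sigma*\nu)=\nu*(\sigma*\mu)$ gives
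\[
\bS(\mu)+\bS(\bw)=\bS(\nu)+\bS(\bw')\succeq\bS(\nu).\qedhere
\]
\end{proof}

The third lemma is needed only for type A. It is proved by the truncation method of Fuk and Nagaev \cite{fn}.

\begin{lemma}\label{lem:ui}
Let $\Phi$ be of type A and let $\bx_1,\bx_2,\ldots$ be independent copies of a centered $\bx\in\DD_\Phi$. For every $c>0$, the variables $\Phi(c\,|n^{-1/2}\sum_{i\le n}\bx_i|)$, $n\ge1$, are uniformly integrable.
\end{lemma}

\begin{proof}
Let $X$ be a multiple of a component of $\bx$, and let $Z_n$ be the corresponding normalized sum. It suffices to show that the $\Phi(|Z_n|/4)$ are uniformly integrable. Let $\omega(t)/t^2$ be non-increasing, and $\omega(t)\ge1$, for $t\ge t_0$. For such $t$ put
\[
a=\frac{\omega(t)}n,\qquad\theta=\frac{\omega(t)}{t\sqrt n},\qquad X'=X\one\{|X|\le t\sqrt n\},\qquad\psi(v)=e^v-1-v .
\]

For $0\le u\le t$, let $b=u^2\omega(t)/t^2$. Then $\theta u=\sqrt{ab}\le(a+b)/2$, so
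\[
\psi(\theta u)\le(\theta u)^2e^{\theta u}\le ae^a\,be^{b/2}.
\]
Here $be^{b/2}\le e^b\le\Phi(t_0)+\Phi(u)$, and $b\to0$ as $t\to\infty$ with $u$ fixed. For $t<u\le t\sqrt n$, we use that $\psi(v)/v^2$ increases:
\[
\psi(\theta u)\le\frac{u^2}{t^2n}\psi\{\omega(t)\}\le\frac{u^2\Phi(t)}{t^2n}\le\frac{\Phi(u)}n=a\,\frac{\Phi(u)}{\omega(t)} .
\]
By dominated convergence there is $t_1$, independent of $n$, such that $\E\psi(\theta|X'|)\le ae^a$ for $t\ge t_1$. After enlarging $t_1$ we also have $\theta|\E X'|\le a\E X^2/t^2\le a$. Thus $\E e^{\pm\theta X'}\le1+a+ae^a\le e^{2a}$, and Markov's inequality for the truncated sum gives
\[
\Prob(|Z_n|>4t)\le n\Prob(|X|>t\sqrt n)+2\Phi(t)^{-2},\qquad t\ge t_1 .
\]
Integrate against $d\Phi(t)$ over $t\ge T\ge t_1$ and use $n\Phi(|X|/\sqrt n)\le\Phi(|X|)$. We obtain
\[
\E\{\Phi(|Z_n|/4)-\Phi(T)\}^+\le\E\{\Phi(|X|)-\Phi(T)\}^++2/\Phi(T).
\]
The right-hand side does not involve $n$ and tends to zero as $T\to\infty$.
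\end{proof}

The last three lemmas construct the error vectors for type B. The first of them shows that a high power of a suitable ratio of characteristic functions, restricted to a small ball, has an almost non-negative Fourier inverse. It is a form of the saddlepoint method \cite{daniels}.

\begin{lemma}\label{lem:saddle}
Let $\Lambda$ be holomorphic near $0\in\mathbb{C}^p$ and real at real points, with $\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)$ positive definite. For every sufficiently small $r>0$ there is $c>0$ such that, for all large $n$ and all $u\in\R^p$,
\[
f_n(u):=(2\pi)^{-p}\int_{B_r}\exp\{n\Lambda(it)-it^\top u\}\,dt\ge-e^{-cn}.
\]
\end{lemma}

\begin{proof}
By Taylor's formula there is $a>0$ such that, if $r$ is small and $s,t\in B_r$,
\begin{equation}\label{eq:ridge}
\nabla^2\Lambda(s)\succeq2a\bI_p,\qquad\operatorname{Re}\Lambda(s+it)\le\Lambda(s)-a|t|^2 .
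\end{equation}
Put $Q(z)=\Lambda(z)-z^\top u/n$ and $I(s)=\int_{B_r}e^{nQ(s+it)}\,dt$. This integral is real by the symmetry $t\mapsto-t$, and $f_n(u)=(2\pi)^{-p}I(0)$.

Let $s$ minimize the convex function $Q$ on $B_r$. Then $Q(\theta s)\le0$ for $0\le\theta\le1$. By holomorphy,
\[
\frac{d}{d\theta}I(\theta s)=-i\int_{B_r}s^\top\nabla_t\,e^{nQ(\theta s+it)}\,dt .
\]
The divergence theorem turns this into an integral over $|t|=r$, where the exponential has modulus at most $e^{-nar^2}$ by \eqref{eq:ridge}. Hence $|I(s)-I(0)|\le Ce^{-nar^2}$, uniformly in $u$.

If $|s|=r$, strong convexity and minimality give $Q(s)\le Q(0)-ar^2=-ar^2$, so that $|I(s)|\le Ce^{-nar^2}$. If $|s|<r$, then $\nabla\Lambda(s)=u/n$, and $n^{p/2}e^{-nQ(s)}I(s)$ equals
\[
\int_{|t|\le r\sqrt n}\exp\big[n\{\Lambda(s+it/\sqrt n)-\Lambda(s)\}-i\sqrt n\,t^\top\nabla\Lambda(s)\big]\,dt .
\]
The integrand is bounded in modulus by $e^{-a|t|^2}$. It tends to $\exp\{-t^\top\nabla^2\Lambda(s)t/2\}$, uniformly for $s\in B_r$ and bounded $t$. So $I(s)>0$ once $n$ exceeds a bound that does not depend on $u$. In both cases $I(0)\ge-Ce^{-nar^2}$, and any $c\in(0,ar^2)$ will do.
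\end{proof}

Next we need a concentrated density whose characteristic function has a fixed small support. We use the classical product of functions $\operatorname{sinc}v=\sin v/v$, as in \cite{ingham}.

\begin{lemma}\label{lem:kernel}
Let $0<r\le1$. There are constants $C,R_0$ and, for each $n\ge2$, a continuous probability density $g_n$ on $\R^p$ with the following properties.
\begin{itemize}
\item[i)] Its characteristic function $\hat g_n$ is supported in $B_r$ and is $n$ times continuously differentiable, with $|\partial_j^m\hat g_n|\le(Cn)^m$ for $0\le m\le n$ and $1\le j\le p$.
\item[ii)] $\int_{|u|>R_0n}g_n\,du\le Ce^{-2n}$.
\item[iii)] $\int_{|u|\le R_0n}e^{s|u|}g_n\,du\le C\exp\{Cn\min(s^4,s)\}$ for all $s\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(v)=\prod_{j=1}^n\operatorname{sinc}^2(vj^{-3/4})$. For $|v|\le1$ we have
\[
F(v)\ge1-\frac{v^2}3\sum_jj^{-3/2}\ge1-v^2,
\]
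so $\int F\,dv\ge1$. Let $V$ have the density proportional to $F$, which is then at most $F$. Its characteristic function vanishes outside $[-8n^{1/4},8n^{1/4}]$, since $2\sum_{j\le n}j^{-3/4}\le8n^{1/4}$. Put $\delta=r/(8\sqrt p)$, and let $g_n$ be the density of a vector $U$ whose components are independent copies of $n^{1/4}V/\delta$. Then $\hat g_n$ is supported in $[-8\delta,8\delta]^p\subset B_r$.

From $F(v)\le(n^{3/4}/|v|)^{2n}$ we get, for $1\le m\le n$,
\[
\E|V|^m\le n^{3m/4}\Big(1+\frac{2n^{3/4}}{2n-m-1}\Big)\le5n^{3m/4}.
\]
So $\E|U_j|^m\le5(n/\delta)^m$, which completes the proof of i).

If $1\le m\le n$ and $|v|\ge em^{3/4}$, the first factor of $F$ is at most $v^{-2}$ and each of the next $m-1$ factors is at most $e^{-2}$. With $R_0=e\sqrt p/\delta$ this gives
\[
\Prob(|U|>R_0n^{1/4}m^{3/4})\le6pe^{-2m},\qquad0\le m\le n,
\]
the case $m=0$ being trivial. Taking $m=n$ proves ii). The integral in iii) is at most $e^{R_0ns}$. It is also at most
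\[
\sum_{m=1}^n6p\exp\{sR_0n^{1/4}m^{3/4}-2(m-1)\}\le C\exp(R_0^4ns^4),
\]
because $sR_0n^{1/4}m^{3/4}\le R_0^4ns^4+m$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $\bx,\by\in\DD_\Phi$ be centered and have all exponential moments, and let $\Cov(\bx)-\Cov(\by)$ be positive definite. Define $K$ and $k$ by \eqref{eq:k}. Then there are a constant $C$ and, for all large $n$, vectors $\bw_n\in\DD_\Phi$ satisfying \eqref{eq:w1} and \eqref{eq:w2}.
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be the distributions of the sums of $n$ independent copies of $\bx$ and of $\by$, so that $\bS(\mu)=n\bS(\bx)$ and $\bS(\nu)=n\bS(\by)$. No constant below depends on $n$ or $s$.

The function $\Lambda=\log M_{\bx}-\log M_{\by}$ satisfies the assumptions of Lemma \ref{lem:saddle}. Fix $r\le1$ so small that the lemma applies and that $|M_{\by}|\ge1/2$ on the complex ball of radius $2r$. Let $f_n$ and $c$ be as in that lemma, where we may take $c\le1$, and let $g_n$ be as in Lemma \ref{lem:kernel}. Define the real function
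\[
\tilde\sigma(u)=(2\pi)^{-p}\int_{B_r}e^{-it^\top u}\,\frac{\hat g_n(t)}{M_{\by}(it)^n}\,dt .
\]
Clearly $|\tilde\sigma|\le2^n$.

Cauchy's estimates give $|\partial_j^mM_{\by}(it)^{-n}|\le2^nm!\,r^{-m}$ on $B_r$. By the Leibniz rule and Lemma \ref{lem:kernel} i), the $n$th derivative of $\hat g_n(t)M_{\by}(it)^{-n}$ in any one coordinate is bounded by $(Cn)^n$. This function is compactly supported. Integrating by parts $n$ times, in a coordinate with $|u_j|\ge|u|/\sqrt p$, therefore yields
\[
|\tilde\sigma(u)|\le(C_1n/|u|)^n
\]
for some constant $C_1$. Set $R=3C_1n$ and $\sigma_0=\tilde\sigma\one_{B_R}$. For large $n$, both the supremum and the integral of $|\tilde\sigma-\sigma_0|$ are at most $e^{-n}$.

By Fourier inversion, $\int\tilde\sigma\,du=1$, $\tilde\sigma*\nu=g_n$ and $\tilde\sigma*\mu=g_n*f_n\ge-e^{-cn}$. Consequently, for large $n$,
\[
\int\sigma_0\,du\ge\tfrac12,\qquad|\sigma_0*\nu-g_n|\le e^{-n},\qquad\sigma_0*\mu\ge-2e^{-cn}.
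\]
By the law of large numbers, $\mu(B_R)$ and $\nu(B_R)$ are at least $1/2$ for large $n$. For $\xi\in\{\mu,\nu\}$ we also have
\begin{equation}\label{eq:summgf}
\int e^{2s|v|}\,d\xi\le e^{nK(s)},\qquad s\ge0 .
\end{equation}
By Markov's inequality we can thus fix $L\ge3C_1$ such that, with $T=Ln$, the restriction $\tau$ of $\mu+\nu$ to $\{|v|>T\}$ has mass at most $e^{-4n}$. Lemma \ref{lem:repair}, with $A=2^n$ and $\varepsilon=2e^{-cn}$, now gives a vector $\bw_n$ satisfying \eqref{eq:w1}. Its density is at most
\begin{equation}\label{eq:fourterms}
2g_n\one_{B_{R_0n}}+2g_n\one_{B_{2T}\setminus B_{R_0n}}+2e^{-n}\one_{B_{2T}}+4\rho*\nu .
\end{equation}

We integrate $e^{s|u|}$ against \eqref{eq:fourterms}. The first term contributes at most $Ce^{Cnk(s)}$, by Lemma \ref{lem:kernel} iii) and $K(s)\ge s$. The second and third together contribute at most $Cn^pe^{-n+2Lns}$, by Lemma \ref{lem:kernel} ii). For the fourth, the Cauchy--Schwarz inequality and \eqref{eq:summgf} give $\int e^{s|v|}\,d\tau\le2e^{-2n+nK(s)}$. So its contribution is at most
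\[
Cn^p\big(e^{-cn}+2^ne^{-2n}\big)e^{3Lns+2nK(s)} .
\]
For large $n$, the last three contributions therefore add up to at most $\exp[n\{C_2K(s)-c/2\}]$, where $C_2=3L+2$. As $K$ is continuous and $K(0)=0$, this exponent is negative on some interval $[0,s_0]$ with $s_0>0$. For $s\ge s_0$ it is at most $Cnk(s)$. We have shown that
\[
\E e^{s|\bw_n|}\le Ce^{Cnk(s)},\qquad s\ge0 .
\]

If $s\ge n^{-1/4}$, then $nk(s)\ge1$ and the leading constant can be absorbed into the exponent. If $s<n^{-1/4}$, Jensen's inequality gives
\[
\log\E e^{s|\bw_n|}\le sn^{1/4}\log\E\exp(n^{-1/4}|\bw_n|)\le Csn^{1/4}.
\]
Together these prove \eqref{eq:w2}.
\end{proof}

\end{document}
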